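# ON OPERATOR CONSTRAINTS WHICH ADMIT LAGRANGE MULTIPLIERS FOR ALL POINTWISE BOUNDS

Claude

*Autonomous unpublished manuscript*

Linear programs in $L^\infty$ with an operator constraint and pointwise bounds were studied by Tobias [1] as a class containing certain $N$-stage stochastic programs. He remarked that their Lagrange multipliers may fail to exist. We ask for which operators the multipliers (finitely additive in general) exist in every feasible problem with an integrable cost. For a weak\* continuous operator over a standard probability space, we prove that this happens exactly when the range is closed and the kernel is generated by an $N$-stage decision process whose nonzero minors of each order are bounded away from zero. No filtration is assumed in advance. The multipliers can then be bounded in terms of the operator and the cost alone.

**1.** Let $P$ be a Borel probability on a Borel set $\Omega\subset[0,1]$, atoms being allowed, and let $X=L^\infty(P)$. Vector functions are covered by taking for $\Omega$ a disjoint union of copies of the sample space. Let $Y$ be the $L^\infty$ space of another probability, and let $A:X\to Y$ be linear and weak\* continuous. The problem (P) and its dual (D) are
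$$\langle x,\sigma\rangle\to\min,\qquad Ax=y,\quad c_1\le x\le c_2,$$
$$\langle c_1,\lambda_1\rangle-\langle c_2,\lambda_2\rangle-\langle y,\lambda\rangle\to\max,\qquad \sigma+A^*\lambda=\lambda_1-\lambda_2,\quad\lambda_1,\lambda_2\ge0,$$
where $\lambda\in Y^*$ and $\lambda_1,\lambda_2\in X^*$. The data $\sigma\in L^1$, $c_1,c_2\in X$, $y\in Y$ are *admissible* if the feasible set $M$ of (P) is nonempty. Since the order interval is weak\* compact, (P) then has a solution. By the minimax theorem (D) has the same value $\alpha$, even if $\lambda$ is required to be integrable.

Let $\xi_1,\dots,\xi_N$ be Borel maps of $\Omega$ into standard Borel spaces, put $\xi^k=(\xi_1,\dots,\xi_k)$, and let $a_1,\dots,a_N$ be bounded Borel functions. The functions
$$x(\omega)=\sum_{k=1}^N a_k(\omega)\,u_k(\xi^k(\omega)),\tag{1}$$
with arbitrary bounded Borel $u_k$, form an *$N$-stage space*. Thus $u_k$ is a scalar decision taken after observing $\xi^k$. The *scenario matrix* has rows $\omega$ and columns $(k,t)$. Its entry is $a_k(\omega)$ if $\xi^k(\omega)=t$, and $0$ otherwise. The space is *regular* if it has a representation (1) in which, after a null set of rows is deleted, the nonzero minors of each fixed order are bounded away from zero.

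**Proposition 1.** *The following conditions are equivalent.*

(a) *The problem* (D) *has a solution for all admissible data.*

(b) *There is $L$ such that, for all admissible data,* (D) *has a solution with $\|\lambda\|\le L\|\sigma\|_1$.*

(c) *The range of $A$ is closed, and $\ker A$ is a regular $N$-stage space for some finite $N$.*

**Remark 1.** Regularity is automatic if the $a_k$ take finitely many values. So (c) includes multistage linear programs with constant matrices, bounded variables, and random costs and right-hand sides. The main content is that (a) implies (b) and (c). The existence theorems known to us [2–5] assume a condition on the particular problem, such as strict feasibility.

**Remark 2.** For finite $\Omega$, (b) is a form of Hoffman's bound [6], whose constant is governed by the imbalance of circuits [7]. The closest structural result is that of [8]: a rational matrix whose integral circuits have bounded $\ell^1$ norm is row equivalent to one of bounded dual tree-depth. Measurable limits of matroids of bounded depth over finite fields appear in [9]. In our problem neither a uniform constant nor finite circuits are given, and both must be derived. A rigidity theorem of similar type for function algebras is [10].

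**2.** Put $V=\ker A$ and let $W\subset L^1$ be its preannihilator. Then $L^1/W$ is a closed subspace of $V^*$. We exclude the trivial case $V=X$. For a measurable set $S$, let $\|x\|_S$ be the essential supremum of $|x|$ on $S$, let $V|_S$ be the space of restrictions, and put
$$V^S=\{x\in V:x=0\text{ on }S\},\qquad d_S(x)=\operatorname{dist}(x,V^S).$$
For $x\in V$, the number $d_S(x)$ is the least norm of an element of $V$ equal to $x$ on $S$. It is also the supremum of $\langle x,\sigma\rangle$ over the $\sigma$ which vanish on $V^S$ and have $\|\sigma\|_1\le1$.

Condition (a) is assumed throughout Sections 2–4.

**Proposition 2.** 1) *The range of $A$ is closed.*

2) *For each $S$ there is $C_S$ with $d_S(x)\le C_S\|x\|_S$ on $V$. Hence $V|_S$ is the annihilator of $W\cap L^1(S)$, and each $\sigma\in L^1$ vanishing on $V^S$ coincides on $V$ with some $h\in L^1(S)$.*

3) *For each $g\in W$ there is a least constant $C(g)<\infty$ such that $\|x\|_{\{g\ne0\}}\le C(g)\|(x\operatorname{sign}g)^-\|$ on $V$.*

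4) *If $z\in V$ and $\sigma\in L^1$ vanishes on $V^{\{|z|\le\varepsilon\}}$ for every $\varepsilon>0$, then $\langle z,\sigma\rangle=0$.*

Proof. Take $y=0$ and $c_1\le0\le c_2$, and let $\sigma\in L^1$ vanish on $M$. Then $\alpha=0$, so a solution of (D) has $\langle c_1,\lambda_1\rangle=\langle c_2,\lambda_2\rangle=0$.

For $c_2=-c_1=1$ this shows that every $\sigma\in W$ lies in $A^*Y^*$. The Banach–Steinhaus theorem gives $\operatorname{dist}(x,V)\le \mathrm{const}\,\|Ax\|$, which is 1).

For general bounds, let $x\in V$ satisfy $tc_1-\varepsilon\le x\le tc_2+\varepsilon$ for some $t>0$. Then $\langle x,\sigma\rangle\ge-\varepsilon(\|\lambda_1\|+\|\lambda_2\|)$. The same applies to $-\sigma$, so the Banach–Steinhaus theorem gives
$$|\langle x,\sigma\rangle|\le \mathrm{const}\cdot\varepsilon\|\sigma\|_1,\tag{2}$$
with a constant depending only on $A$ and the bounds.

For 2), take the bounds $0$ on $S$ and $\pm1$ elsewhere. The second sentence of 2) follows from the closed range theorem. For 3), take $0\le x\operatorname{sign}g\le1$ on $S=\{g\neq0\}$ and $|x|\le1$ elsewhere. In both cases $M$ is the unit ball of $V^S$, and (2) gives the required estimate.

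For 4), put $T_k=\{|z|\le1/k\}$. Choose summable $\varepsilon_k>0$ with $C_{T_k}\sum_{j>k}\varepsilon_j\to0$, and take $c_2=-c_1=\sum\varepsilon_k1_{\Omega\setminus T_k}$. Every $x\in M$ has $d_{T_k}(x)\to0$, so $\sigma$ vanishes on $M$. Now (2) applies to $z$ with every $\varepsilon>0$. ∎

**Proposition 3.** *If $x_j\in V$ converge a.s. on $T$ to a bounded function $f$, then $f\in V|_T$. The sequence need not be bounded.*

Proof. We must show that $\langle f,g\rangle=0$ for $g\in W\cap L^1(T)$. After a pointwise change of signs we may assume $g\ge0$. Write $h\prec g$ if $h\in W$, $h\ge0$, and $h=0$ wherever $g=0$.

We claim that arbitrarily near $g$ there is $g_0\prec g$ such that, for some $r>0$ and $B$,
$$C(h)\le B\quad\text{whenever}\quad h\prec g_0,\ \|h-g_0\|_1\le r.\tag{3}$$
Otherwise we can choose successively $g_n\prec g_{n-1}$, starting from $g$, with $C(g_n)>n$ and with steps as small as we please. There are $v_n\in V$ with $v_n\ge-1$ on $\{g_n>0\}$ and $\int_{\{v_n>n\}}g_n>0$. If the steps are small enough, then $g_n\to g_\infty$ in $L^1$ and all these integrals remain positive for $g_\infty$. Since $g_\infty\prec g_n$, we get $C(g_\infty)\ge n$ for every $n$, a contradiction.

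Fix such a $g_0$, put $S=\{g_0>0\}$, and take $0<\eta<1/(B+1)$. Let $D$ be a set with $\int_Dg_0\le\eta r$. Apply Ekeland's principle [11] to the function $h\mapsto\int_Dh$ on the closed cone $Q=\{h:h\prec g_0\}$. It gives $h\in Q$ with
$$\|h-g_0\|_1\le\eta^{-1}\int_Dg_0\le r,$$
which minimizes $\int_Dh'+\eta\|h'-h\|_1$ over $h'\in Q$. Hence some $\psi=1_D+\eta\theta$ with $|\theta|\le1$ is nonnegative on $Q$ and vanishes at $h$.

By the bipolar theorem, $\psi|_S$ lies in the weak\* closure of $V|_S+L^\infty_+(S)$. This cone is already weak\* closed. Indeed, if $x+p$ has norm at most $1$ on $S$ and $p\ge0$, then $\|x\|_S\le C(g_0)$, so the Krein–Šmulian theorem applies.

Thus $\psi=x+p$ on $S$, with $x\in V$, $p\geq0$ and $\langle p,h\rangle=0$. On $\{h>0\}$ we have $x=\psi\ge-\eta$, and therefore $\psi\le B\eta<1-\eta$ by (3). It follows that $h=0$ on $D$.

By Egorov's theorem we can take $P(D)$ arbitrarily small, with $x_j\to f$ uniformly on $T\setminus D$. Then $\langle f,h\rangle=0$. Letting $P(D)\to0$ gives $\langle f,g_0\rangle=0$, and hence $\langle f,g\rangle=0$. ∎

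**Remark 3.** The use of Ekeland's principle to obtain an error bound goes back to [12].

**3.** We next prove an estimate which is uniform in $S$, at the price of an $L^2$ term.

**Proposition 4.** *Let $S\subset T$, $x_1,\dots,x_k\in V$ and $\varepsilon>0$. There are a set $S'$ and $x_1',\dots,x_k'\in V$ such that $S\subset S'\subset T$, $V^{S'}=V^T$, $x_i'=x_i$ on $S$, and $|x_i'|\le\varepsilon$ on $S'\setminus S$.*

Proof. Consider the systems $(S',x_1'|_{S'},\dots,x'_k|_{S'})$ which have all these properties except possibly $V^{S'}=V^T$, ordered by extension modulo null sets. Every chain has a cofinal sequence, and so has an upper bound by Proposition 3. Take a maximal system.

Suppose that some $v\in V^{S'}$ does not vanish on $T$. There is a set $U\subset T\cap\{v\neq0\}$ of positive measure on which each $x_i'/v$ is within $\varepsilon/\|v\|$ of a constant $t_i$. Then $S'\cup U$ and the functions $x_i'-t_iv$ contradict maximality. ∎

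**Proposition 5.** *There is $C\ge1$ such that, for all $S$ and all $x\in V$,*
$$d_S(x)\le C(\|x\|_S+\|x\|_2).\tag{4}$$

Proof. Suppose not. For each $n$ we can then find $x_{nn}\in V$ such that $T_n=\{|x_{nn}|\le1/n\}$ satisfies $d_{T_n}(x_{nn})>1$, with $P(\Omega\setminus T_n)$ as small as we please.

Start from $S_0=\varnothing$. At step $n$, apply Proposition 4 to $S_{n-1}\cap T_n\subset T_n$ and to the functions $x_{m,n-1}$, $m<n$. We obtain $S_n\subset T_n$ with $V^{S_n}=V^{T_n}$, and $x_{mn}\in V$ such that
$$x_{mn}=x_{m,n-1}\ \text{ on }S_{n-1}\cap T_n,\qquad |x_{mn}|\le1/m\ \text{ on }S_n.$$
By Proposition 2 there is $h_n\in L^1(S_n)$, of norm at most $1$ in $V^*$, with $\langle x_{nn},h_n\rangle\ge1$.

Put $S_n'=S_n\cap\bigcap_{j>n}T_j$. Choose the sets $T_j$ so large that $\int_{S_n\setminus S'_n}|h_n|\le1/2$ for every $n$. The sets $S_n'$ increase to a set $S$, and $x_{mj}=x_{mn}$ on $S_n'$ for $j\ge n\ge m$. By Proposition 3 there is $z_m\in V$ with $\|z_m\|_S\le1/m$ and $z_m=x_{mm}$ on $S_m'$.

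The functional $h_m1_{S_m'}$ vanishes on $V^S$, has norm at most $3/2$ in $V^*$, and is at least $1/2$ at $z_m$. Thus $d_S(z_m)\ge1/3$ for all $m$, contrary to part 2) of Proposition 2. ∎

**Proposition 6.** *Let $E$ be a subspace of $V|_S$. Suppose that $\|x\|_S\le B\|x\|_2$ for every $x\in V$ with $x|_S\in E$. Then $\dim E\le C^2(B+1)^2$.*

Proof. We may assume $\dim E<\infty$. Apply Proposition 4 to a basis of $E$, with $T=\Omega$ and small $\varepsilon$. We get a set $S'$ with $V^{S'}=\{0\}$, and a subspace $E'\subset V$ which restricts bijectively onto $E$ and on which $\|x\|_{S'}=\|x\|_S$. By (4), $\|x\|\le C(B+1)\|x\|_2$ on $E'$.

We finish with Grothendieck's argument [13]. An orthonormal basis $\{e_i\}$ of $E'$ satisfies $\sum e_i^2\le C^2(B+1)^2$ a.s., and integration gives the bound. ∎

**4.** Identify $X$ with $C(K)$, where $K$ is the Stone space of the measure algebra. Measurable sets become clopen sets, and $X^*$ becomes the space of Radon measures on $K$. We use $\|x\|_I$, $V^I$ and $d_I$ also for finite sets $I\subset K$.

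An extreme point of the unit ball of $V^\perp\subset X^*$ will be called an *extreme measure*. If $\mu$ is one, then, as in [14],
$$\theta\in L^\infty(|\mu|),\ \ \theta\mu\in V^\perp\quad\Longrightarrow\quad\theta\text{ is constant}.\tag{5}$$
Indeed, we may assume $0<\theta<1$ and write $\mu=\theta\mu+(1-\theta)\mu$. Our aim is the following property.

(E) *There is $\kappa$ such that every extreme measure has finite support and all its atoms have absolute value at least $1/\kappa$.*

**Proposition 7.** *The supports of the extreme measures are finite and have bounded cardinality.*

Proof. Fix an integer $k>1+C^2(8C+1)^2$ and an integer $n>4Ck^2$. Suppose that an extreme measure $\mu=s|\mu|$ has at least $n$ points in its support. Partition $K$ into clopen sets $E_1,\dots,E_n$ with $m_i=|\mu|(E_i)>0$. Give $\Pi=\{t\in\mathbb R^n:\sum m_it_i=0\}$ the maximum norm.

By (5), $V$ is dense in $\{f\in L^1(|\mu|):\int f\,d\mu=0\}$. Approximate the functions $s\sum t_i1_{E_i}$ by elements of $V$, with $t$ running through a basis of $\Pi$, and use the regularity of $|\mu|$. For any $\varepsilon>0$ we obtain a linear map $t\mapsto x_t\in V$ and a clopen set $S$ such that $|\mu|(K\setminus S)\le\varepsilon$ and, for all $t\in\Pi$ and all $i$,
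$$|x_t|\le|t_i|+\varepsilon\|t\|\ \text{ on }S\cap E_i,\qquad\Big|\int_{S\cap E_i}x_t\,d\mu-m_it_i\Big|\le\varepsilon\|t\|.$$
For small $\varepsilon$, the restriction $x_t|_S$ determines $t$.

Let $x\in V$ equal $x_t$ on $S$. Fix $j$ and put $\tau=\max_{i\ne j}|t_i|$. By (4), some $x'\in V$ equals $x$ on $S\setminus E_j$ and has $\|x'\|\le C(\tau+\varepsilon\|t\|+\|x\|_2)$. From $\int x'd\mu=0$ we get
$$m_j|t_j|-n\varepsilon\|t\|\le(m_j+\varepsilon)\|x'\|.$$
Since $\|t\|\le\tau+|t_j|$, a sufficiently small $\varepsilon$ gives $|t_j|\le2C(\tau+\|x\|_2)$. By the Hahn–Banach theorem there are numbers $\gamma_{ji}$, independent of $x$, with
$$\gamma_{jj}=0,\qquad\sum_i|\gamma_{ji}|\le2C,\qquad\Big|t_j-\sum_i\gamma_{ji}t_i\Big|\le2C\|x\|_2.$$

The mean of $\sum_{i,j\in J}|\gamma_{ji}|$ over the $k$-element index sets $J$ is at most $2Ck(k-1)/(n-1)\le1/2$. Choose $J$ for which the sum is at most $1/2$. If $t$ is supported in $J$, then $\|t\|\le4C\|x\|_2$, and so $\|x\|_S\le8C\|x\|_2$. These $t$ form a space of dimension $k-1$, which contradicts Proposition 6. ∎

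**Proposition 8.** *For each $m$ there is $C_m$ such that $d_I(x)\le C_m\|x\|_I$ for all $x\in V$ and all $I\subset K$ with at most $m$ points. Consequently* (E) *holds.*

Proof. Suppose that $|I_n|\le m$, $d_{I_n}(x_n)=1$, $\|x_n\|\le2$ and $\|x_n\|_{I_n}\to0$. We shall contradict part 4) of Proposition 2.

Choose $f_n\in V^*$ of norm $1$, vanishing on $V^{I_n}$, with $f_n(x_n)=1$. Applying (4) to neighbourhoods of $I_n$ gives $|f_n(x)|\le C(\|x\|_{I_n}+\|x\|_2)$. Hence $f_n$ is the sum of a measure on $I_n$ of norm at most $C$ and a function $b_n$ with $\|b_n\|_2\le C$. This $b_n$ vanishes on $V^{I_n}$, and $\langle x_n,b_n\rangle\to1$.

Let $[I]\subset V^*$ be the span of the evaluations at the points of $I$. Choose a finite set $J$ and a subsequence along which $\dim[I_n\cup J]-\dim[J]$ is constant and as small as possible. If $J$ is replaced by a larger finite set, this difference decreases for only finitely many $n$. Passing to a further subsequence, we may therefore assume that the images of the spaces $[I_n]$ in $V^*/[J]$ are linearly independent. We claim:

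(∗) For each $\delta>0$ and all large $n$, every $v\in V^J$ agrees on $I_n$ with some $v'\in V^J$ satisfying $\|v'\|_2\le\delta\|v\|_{I_n}$.

Otherwise, for any $k$, there are counterexamples $v_1,\dots,v_k$ at distinct indices $n_1,\dots,n_k$, with $\|v_i\|_{I_{n_i}}=1$. By independence we may assume that $v_i=0$ on $I_{n_l}$ for $l\ne i$. On a small clopen neighbourhood $S$ of $J\cup\bigcup_i I_{n_i}$ we have $|\sum t_iv_i|\le2\max|t_i|$ for all $t$. Any $x\in V$ equal to $\sum t_iv_i$ on $S$ has $\|x\|_2\ge\delta\max|t_i|$. Proposition 6 now bounds $k$, which proves (∗).

By (∗), the norm of $b_n$ on $V^J$ tends to zero. Since $V^J$ has finite codimension, a subsequence of $b_n$ converges in the norm of $V^*$. Its limit is given by some $b\in L^1$. Passing to a subsequence again and adding terms whose norms tend to zero, we may assume that all the $x_n$ agree on $J$.

Put $z_0=x_1$. Given $z_{j-1}$, apply (∗) to $v=x_{n_j}-z_{j-1}$ with $n_j$ large, and put $z_j=z_{j-1}+v'$. Then $z_j=x_{n_j}$ on $J\cup I_{n_j}$, and $\|z_j-z_{j-1}\|_2$ is as small as we please. We may also assume that $S_j=\{|z_j|<1/j\}$ contains $I_{n_j}$. So $b_{n_j}$ coincides on $V$ with some $h_j\in L^1(S_j)$, and $\langle z_j,h_j\rangle\to1$.

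Take the steps so small that $z_j\to z$ a.s. and that the sets
$$S_j'=S_j\cap\{|z-z_j|\le j^{-1}(1+\|h_j\|_1)^{-1}\}$$
satisfy $\int_{S_j\setminus S_j'}|h_j|\le1/j$. Put $h_j'=h_j1_{S_j'}$. Then $h_j'\to b$ in $V^*$, $\int zh_j'\to1$, and $|z|\le2/j$ on $S_j'$.

By Proposition 3, some $\tilde z\in V$ equals $z$ on $\{|z|\le2\}$. We obtain $\langle\tilde z,b\rangle=1$. But each set $\{|\tilde z|\le\varepsilon\}$ contains $S_j'$ for large $j$, so $b$ vanishes on $V^{\{|\tilde z|\le\varepsilon\}}$. This is the required contradiction.

Finally, let $\mu$ be an extreme measure with support $I\cup\{p\}$, where $p\notin I$. By Proposition 7, $|I|\le m$ for a fixed $m$. By (5), the evaluations at $I$ are independent. Hence some $x\in V$ with $\|x\|\le C_m+1$ equals $\operatorname{sign}\mu$ on $I$. From $\int x\,d\mu=0$ we get $1-|\mu(p)|\le(C_m+1)|\mu(p)|$, which gives (E). ∎

**5.** We now drop (a) and assume (E), with an integer $\kappa\ge2$. Let $\Lambda$ be the compact set of systems $(t_i,p_i)_{i\le\kappa}\in(\mathbb R\times K)^\kappa$ such that $\sum|t_i|=1$, each $t_i$ is zero or has $|t_i|\ge1/\kappa$, and $\sum t_i\delta_{p_i}\in V^\perp$.

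Let $g\in W$ with $\|g\|_1=1$. By the Krein–Milman theorem, $g$ is the barycentre of the measures $\sum t_i\delta_{p_i}$ under a Radon probability $\rho$ on $\Lambda$. Comparison of total masses shows that there is no cancellation:
$$\langle f,g^\pm\rangle=\int_\Lambda\sum_it_i^\pm f(p_i)\,d\rho,\qquad f\in X.\tag{6}$$

**Proposition 9.** *If* (E) *holds and the range of $A$ is closed, then* (b) *holds. Moreover,* (D) *has a maximizing sequence with $\lambda$ integrable and $\|\lambda\|\le L\|\sigma\|_1$.*

Proof. Translate a solution of (P) to the origin, so that $y=0$, $c_1\le0\le c_2$ and $\alpha=0$. The minimax theorem then says that
$$\inf_{g\in W}\int\big(c_2(\sigma+g)^--c_1(\sigma+g)^+\big)\,dP=0.\tag{7}$$

Given $g\in W\setminus\{0\}$, put $\theta=\min(1,|\sigma|/|g|)$, with $\theta=1$ where $g=0$. Represent $g$ as in (6), with $\rho$ of total mass $\|g\|_1$. Multiply $\rho$ by $\bar\theta=\max\{\theta(p_i):t_i\ne0\}$. The new measure represents a function $g'\in W$ which has the sign of $g$ and satisfies
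$$\theta|g|\le|g'|\le|g|,\qquad \|g'\|_1=\int\bar\theta\,d\rho\le\kappa\int\theta|g|\,dP\le\kappa\|\sigma\|_1.$$
At almost every point, $\sigma+g'$ lies between $0$ and $\sigma+g$. So replacing $g$ by $g'$ does not increase the integral in (7).

By the closed range theorem, $g'=A^*\lambda$ with $\lambda$ integrable and $\|\lambda\|\le L\|\sigma\|_1$, where $L$ depends only on $A$. The triples $(\lambda,(\sigma+g')^+,(\sigma+g')^-)$ give a bounded maximizing sequence. Any weak\* cluster point of it solves (D). ∎

Thus (a) and (b) are equivalent. Apply (b) with $y=0$ and the bounds $0$ on $S$ and $\pm1$ elsewhere. For $\sigma$ vanishing on $V^S$, the functional $\sigma+A^*\lambda$ is then carried by $S$. After enlarging $\kappa$, this gives
$$d_S(x)\le\kappa\|x\|_S\quad\text{for all }S\text{ and all }x\in V.\tag{8}$$

**Remark 4.** The passage from (a) to (b) depends on the space $L^\infty$. In $C[0,1]$, take $Ax=\int x\,d\mu$, where $\mu$ is nonatomic and both $\mu^+$ and $\mu^-$ have full support. If $c_1\neq c_2$, the order interval is mapped onto an open interval, so multipliers exist for every cost in $C[0,1]^*$. They also exist trivially if $c_1=c_2$. But for $\sigma=1_U\mu/|\mu|(U)$ and nonzero bounds $\pm c$ supported in a short interval $U$, the multiplier must be $\lambda=-1/|\mu|(U)$.

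**6.** We proceed to construct the filtration. For a map $\Phi$ of a set into $\mathbb R^{\mathbb N}$, a *circuit* is a minimal finite set of points whose vectors are linearly dependent. Call two points with nonzero vectors equivalent if they coincide or lie on a common circuit. The equivalence classes are the *components*, and their spans are linearly independent.

We use two known theorems.

- (Seymour, see [15].) If a largest circuit of a finite connected matroid is contracted, all circuits of the contraction are strictly smaller. This also applies to our components when the circuits have bounded size, because each finite subset of a component lies in a finite connected subset.
- ([16], Theorem 28.8.) If a Borel subset of the product of a standard Borel space and a Polish space has compact sections, then the section is a Borel function of the first coordinate, with values in the space of compact sets.

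**Proposition 10.** *Let $\Phi$ be a Borel map from a set of full measure into $\mathbb R^{\mathbb N}$ whose circuits have at most $m$ points, $m\ge2$. Put $N=m(m-1)/2$ and $\Phi(*)=0$. On a smaller set of full measure there are Borel maps $\xi_1,\dots,\xi_N$, with values in $\Omega\cup\{*\}$, such that:*

1) *each $\xi_k(\omega)$ is $*$ or lies in the component of $\omega$, and $\Phi(\omega)$ is a linear combination of the $\Phi(\xi_k(\omega))$;*

2) *the vectors $\Phi(\omega')$, indexed by the pairs $(k,\omega')$ with $\omega'\ne*$ a value of $\xi_k$, are linearly independent;*

3) *if $\xi_k(\omega)=\xi_k(\omega')\ne*$, then $\xi^k(\omega)=\xi^k(\omega')$.*

Proof. By Lusin's theorem we may restrict $\Phi$ to an increasing union of compact sets $\Omega_j$, on each of which it is continuous.

Call an $m$-tuple of points *long* if its vectors are dependent while any $m-1$ of them are independent. For $m\ge3$ this is an ordered circuit. For $m=2$ the two points may coincide. Two long tuples lie in the same component exactly when their spans have nonzero intersection. This is clear for $m=2$. For $m\ge3$, if the intersection were zero within one component, the second circuit would survive the contraction of the first, contrary to Seymour's theorem.

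Let $\Gamma_j$ consist of the long tuples in $\Omega_j^m$ in which every $m-1$ vectors have a minor of order $m-1$ and absolute value at least $1/j$ within the first $j$ coordinates. This set is compact. On $\Gamma_j$, lying in the same component means the dependence of $2m-2$ vectors, which is a closed condition. Hence the tuples of $\Gamma_j$ in any one component form a compact set. Also, the equivalence relation is $\sigma$-compact, because the set of ordered circuits of each length is $\sigma$-compact.

In each component containing a long tuple, take the least possible $j$ and then the lexicographically least tuple of $\Gamma_j$. By the theorem on compact sections, this tuple is a Borel function of $\omega$. Let $\xi_1(\omega),\dots,\xi_{m-1}(\omega)$ be its first $m-1$ entries. At all other points put them equal to $*$. For $m=2$ the proof is complete.

For $m\ge3$, in each component with a chosen tuple take the first set of $m-1$ coordinates, in a fixed enumeration, on which the chosen vectors are independent. Subtract from $\Phi(\omega)$ the combination of the chosen vectors which cancels these coordinates. Leave the other points unchanged.

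The resulting Borel map $\Phi'$ is the image of $\Phi$ under a linear map. This linear map sends the span of each component into itself, and its kernel is spanned by the chosen vectors. So the components of $\Phi'$ lie within those of $\Phi$, and by Seymour's theorem its circuits have at most $m-1$ points. Induction applied to $\Phi'$ supplies $\xi_m,\dots,\xi_N$. Properties 1) and 2) lift from the quotient by the kernel. Property 3) holds because the first $m-1$ maps are constant on each component of $\Phi$. ∎

**Proposition 11.** *If* (E) *and* (8) *hold, then $V$ is a regular $N$-stage space with $N=\kappa(\kappa+1)/2$.*

Proof. Choose a countable rational subspace $V_0\subset V$ with two properties. Its unit ball is weak\* dense in that of $V$. For each $x\in V_0$ and each rational $r>0$, it contains some $x'$ with $x'=x$ on $\{|x|\le r\}$ and $\|x'\|\le\kappa r$. The second property can be arranged by (8).

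Fix Borel representatives. Delete a null set so that these relations, the rational linear relations, and the inequalities $|x|\le\|x\|$ hold everywhere. Put $\Phi(\omega)=(x(\omega))_{x\in V_0}$. Then
$$\Phi(\omega)=\sum\gamma_i\Phi(\omega_i),\ \text{ with the }\Phi(\omega_i)\text{ independent},\quad\text{implies}\quad\sum|\gamma_i|\le\kappa.\tag{9}$$
Indeed, we can choose $x\in V_0$ with $x(\omega_i)$ arbitrarily near $\operatorname{sign}\gamma_i$, and evaluate $x'$ at $\omega$ with $r$ slightly greater than $1$. Applying (9) to the point of a circuit with the smallest coefficient in absolute value, we see that circuits have at most $\kappa+1$ points.

Proposition 10 now gives
$$\Phi(\omega)=\sum_ka_k(\omega)\Phi(\xi_k(\omega)),$$
where we put $a_k=0$ if $\xi_k=*$. The coefficients are unique and Borel, and they are bounded by (9).

By 2) and 3), the scenario matrix, apart from zero columns, is the matrix of coordinates of the vectors $\Phi(\omega)$ in an independent family. Let $Q$ be a nonsingular submatrix of order $r$. Exchange the $r$ vectors belonging to its columns for those belonging to its rows. The family remains independent, and the rows of $Q^{-1}$ occur among the new coordinates of the removed vectors. By (9) these rows have $\ell^1$ norm at most $\kappa$. Hence $|\det Q|\ge\kappa^{-r}$.

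Each $x\in V_0$ has the form (1) with $|u_k|\le\|x\|$. By weak\* compactness, every element of $V$ has the form (1).

Conversely, let $f$ have the form (1). By 2) and 3), there is an algebraic linear functional $\ell$ with $f(\omega)=\ell(\Phi(\omega))$ on a set $\Omega_0$ of full measure. Take $g\in W$ of norm $1$ and represent it by (6).

Let $\iota\in C(K)$ correspond to the function $\omega\mapsto\omega$. The element of $C(K)$ corresponding to a bounded Borel function $x$ equals $x\circ\iota$ almost everywhere for the measure induced by $P$. Hence, by (6), for $\rho$-almost every system and all $i$ with $t_i\neq0$, we have $\omega_i=\iota(p_i)\in\Omega_0$ and $x(p_i)=x(\omega_i)$ for all $x\in V_0\cup\{f\}$. It follows that $\sum t_i\Phi(\omega_i)=0$, and so $\sum t_if(p_i)=0$. Therefore $\langle f,g\rangle=0$, and $f\in V$. ∎

**7.** We have proved that (a) implies (c). In view of Proposition 9, the next statement completes the proof of Proposition 1.

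**Proposition 12.** *If $V$ is a regular $N$-stage space, then* (E) *holds.*

Proof. Let $X_k\subset X$ be the algebra of bounded functions of $\xi^k$, and let $\mu$ be an extreme measure. For $k\le N+1$, put
$$\Theta_k=\{\theta\in L^\infty(|\mu|):\theta\mu\text{ annihilates }a_lX_l\text{ for }k\le l\le N\}.$$
By (5), $\dim\Theta_1=1$. For $k\le N$, the space $\Theta_k$ contains the image of $X_k$ in $L^\infty(|\mu|)$. So it is cut out of $\Theta_{k+1}$ by at most $\dim\Theta_k$ linear conditions, and $\dim\Theta_{k+1}\le2\dim\Theta_k$. Since $\Theta_{N+1}=L^\infty(|\mu|)$, the support of $\mu$ consists of points $p_1,\dots,p_r$ with $r\le2^N$.

Write $p\sim_kq$ if $X_k$ does not separate $p$ from $q$. Form the matrix $H$ with rows $p_i$ and one column for each $k$ and each class of $\sim_k$ among the $p_i$. Its entry is $a_k(p_i)$ if $p_i$ belongs to the class, and $0$ otherwise. By (5), $\mu$ spans the left kernel of $H$. The atoms of $\mu$ are therefore proportional, up to sign, to nonzero minors of order $r-1$, and these minors are bounded above. To bound them below, it suffices to approximate $H$ by submatrices of the scenario matrix.

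Choose Borel sets $U_i$, avoiding the deleted null set, whose clopen sets contain $p_i$ and on which each $a_k$ is close to $a_k(p_i)$. Take them so that $\xi^k(U_i)\cap\xi^k(U_j)=\varnothing$ whenever $p_i\not\sim_kp_j$. We need points $\omega_i\in U_i$ with $\xi^k(\omega_i)=\xi^k(\omega_j)$ whenever $p_i\sim_kp_j$.

We find them by induction on $r$, allowing the $U_i$ to be analytic. Take the largest $k$ for which $p_r\sim_kp_j$ for some $j<r$. If there is none, $\omega_r\in U_r$ is arbitrary. Otherwise, the analytic set $(\xi^k)^{-1}(\xi^k(U_r))$ contains $U_r$ and has its indicator in $X_k$. So its clopen set contains $p_j$. Intersect $U_j$ with it and choose $\omega_1,\dots,\omega_{r-1}$ by induction. Then choose $\omega_r\in U_r$ with $\xi^k(\omega_r)=\xi^k(\omega_j)$. By the maximality of $k$, all the required equalities hold. ∎

The method of [1] seeks $\lambda$ in the span of the first $n$ elements of a base $\{\varphi_k\}$ of the predual $L^1$ of $Y$. Up to normalization, it maximizes
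$$F(\lambda)=\inf_{c_1\le x\le c_2}\big(\langle x,\sigma\rangle+\langle Ax-y,\lambda\rangle\big).$$

**Proposition 13.** *Given such a base, condition* (c) *holds if and only if, for all admissible data, there is a bounded sequence $\lambda^n\in\operatorname{span}(\varphi_1,\dots,\varphi_n)$ with $F(\lambda^n)\to\alpha$.*

Proof. Under (c), approximate the sequence of Proposition 9 by finite sums and use the norm continuity of $F$. Conversely, $F$ is weak\* upper semicontinuous on $Y^*$. So a cluster point $\lambda$ of a bounded maximizing sequence, together with $(\sigma+A^*\lambda)^\pm$, solves (D). This gives (a), and hence (c). ∎

**Remark 5.** The necessary conditions are easy to test. The single constraint $Ex=0$ on a nonatomic space violates (E). The space of triples $(u(s),v(t),u(s)+v(t))$ on the unit square, which describes two agents with independent observations, violates (8). To see this, put $u=i$ and $v=-i$ on the $i$-th of $n$ equal intervals, and let $S$ consist of the cells $(i,i)$ and $(i+1,i)$ of the third coordinate. Then $\|x\|_S\le1$ and $d_S(x)\ge(n-1)/2$. In both examples some feasible problem has no Lagrange multipliers, not even finitely additive ones.
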